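# Optimal Bin Budgets for Estimating Mutual Information from Mixed-Type Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dependency discovery on mixed-type data typically discretizes the variables and estimates their mutual information from the same sample. The consistency theorem of Mandros, Kaltenpoth, Boley, and Vreeken covers quantizations that are fixed in advance and distributions with Riemann integrable densities. In this paper, we remove both restrictions and determine the cost of letting the data choose the cut points. Consider grids with a given number of bins on each axis, $K$ cells in total, and $L$ bins on the finest axis. In every fixed dimension, we prove that the minimax error of estimating the mutual information of all such grids from $n$ samples has order
$$\frac{K}{n\log(e+n/L)}+\sqrt{\frac Ln}$$
whenever this quantity is small. The same rate is optimal for selecting the most informative grid. In any dimension, fixed or growing, both errors vanish if and only if $K=o(n\log(e+n/L))$. An explicit estimator attains this threshold. It yields strongly consistent estimates for every distribution, even with cut points optimized on the sample and more cells than data points.

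**KEYWORDS:** mutual information, mixed data, supervised discretization, minimax rates

## 1 INTRODUCTION

Scientific data tables routinely combine categories, counts, and real-valued measurements. **Functional dependency discovery (FDD)** searches such a table for the attributes that best explain a target. Mutual information is a natural score for this search, since it is defined for every type of variable.

Formally, we observe $n$ independent samples of attributes $\mathcal X$ and targets $\mathcal Y$, and we wish to estimate $I(\mathcal X;\mathcal Y)$. Mandros et al. [9, Thm. 3.3] justify doing so by quantization. Their theorem asserts consistency when the conditional densities are Riemann integrable, the bins shrink, and their number respects the sample complexity of a discrete entropy estimator. The theorem gives no rate, and its quantization does not depend on the sample. Their practical estimator, however, maximizes the score over cut points. They also leave open how the number of bins should depend jointly on the sample size and the number of attributes [9, Sec. 8].

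For a fixed partition, the best entropy estimators can handle $o(n\log n)$ cells [6, 15, 16]. We ask how much of this budget remains when the partition is chosen from the data.

We make three contributions. First, we construct an estimator whose error is bounded simultaneously for all grids and all distributions (Sec. 3). Second, we prove a matching lower bound, which holds even for procedures that only have to output a good grid (Sec. 4). Third, we derive our main result: the fixed-partition budget $o(n\log n)$ must be replaced by exactly
$$K=o\big(n\log(e+n/L)\big),$$
where $K$ counts the cells and $L$ the bins on the finest axis. Within this budget, strong consistency requires no assumption on the distribution (Sec. 5). Notation is fixed in Sec. 2, and Sec. 6 to 8 cover earlier work, limitations, and conclusions.

## 2 PRELIMINARIES

Let $Z=(Z_1,\dots,Z_m)$ have an arbitrary distribution $P$ on $\mathbb R^m$, with marginal distribution functions $F_j$. The coordinates are divided into two nonempty sets $\mathcal X$ and $\mathcal Y$. Nominal values are coded as integers. Logarithms are natural, $h$ is the binary entropy function, and $[k]=\{1,\dots,k\}$. In inequalities, $c$ and $C$ are positive absolute constants that may change between occurrences.

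A **budget** is a vector $\mathbf k=(k_1,\dots,k_m)$ of integers $k_j\ge2$. We put
$$K=\prod_j k_j,\qquad L=\max_j k_j,\qquad \ell=\log(e+n/L).$$
A **grid** $G\in\Pi_{\mathbf k}$ has $k_j-1$ cuts in $[-\infty,\infty]$ on axis $j$, with repetitions allowed. The **bin index** $b_j(z)$ is the number of these cuts strictly below $z_j$. The cells $A\in G$ are the level sets of $b=(b_1,\dots,b_m)$.

We write $H(G)$ for the entropy of $b(Z)$. The quantized mutual information is
$$I(G)=H(G_{\mathcal X})+H(G_{\mathcal Y})-H(G),$$
where $G_{\mathcal X},G_{\mathcal Y}\in\Pi_{\mathbf k}$ retain only the cuts on the indicated axes. By Dobrushin's theorem [11, Ch. 2], $I(\mathcal X;\mathcal Y)\in[0,\infty]$ is the supremum of $I(G)$ over all grids of all budgets.

The minimax **estimation error** and **selection regret** are
$$\mathrm{Est}=\inf_{\tilde I}\sup_P\mathbb E\sup_{G\in\Pi_{\mathbf k}}|\tilde I(G)-I(G)|,\qquad 
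\mathrm{Sel}=\inf_{\tilde G}\sup_P\mathbb E\Big[\sup_{G\in\Pi_{\mathbf k}}I(G)-I(\tilde G)\Big].$$
Here $\tilde I$ and $\tilde G\in\Pi_{\mathbf k}$ are arbitrary, possibly randomized, functions of the $n$ unquantized samples.

Finally, we recall a standard **maximal inequality**, which follows from Chernoff's bound and a union bound (see [2, Ch. 2]). Suppose that each of at most $e^u$ variables $W_i$ satisfies $\log\mathbb Ee^{\theta W_i}\le v\theta^2$ for $|\theta|\le1/a$. Then, for $p\ge1$,
$$\big\|\max_i|W_i|\big\|_p\le C\big(\sqrt{v(u+p)}+a(u+p)\big).\tag{1}$$

## 3 UNIFORM MIXED MUTUAL INFORMATION ESTIMATION

In this section we first reduce the bias in a single cell, and then control the error over all grids.

### 3.1 The estimator

We start from the function $x\psi(x)$, with $\psi$ the digamma function, which underlies Grassberger's estimators [4]. For an integer $D\ge1$, set $g(0)=r(0)=0$ and, for integers $x\ge1$,
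$$g(x)=x\psi(x)+r(x),\qquad r(x)=(-1)^x\sum_{j=x}^{D-1}\frac{\binom jx}{(j+1)(j+2)}.$$

**Lemma 3.1.** *We have $|r(x)|\le2^D$ and $|g(x)-x\log x|\le1+2^D$. Moreover, for all $\lambda\ge0$ and $N\sim\mathrm{Poi}(\lambda)$,*
$$|\mathbb Eg(N)-\lambda\log\lambda|\le\frac2{D+1}.$$

*Proof.* The first two bounds follow from $\sum_{j\ge0}1/((j+1)(j+2))=1$ and $\log x-1/x\le\psi(x)\le\log x$.

For the third, let $\lambda>0$, let $\gamma_0$ be Euler's constant, and put $E_1(\lambda)=\int_\lambda^\infty e^{-s}s^{-1}ds$. Since $\psi(N+1)=-\gamma_0+\int_0^1(1-(1-s)^N)s^{-1}ds$,
$$\mathbb E[N\psi(N)]=\lambda\,\mathbb E\psi(N+1)=\lambda\Big(-\gamma_0+\int_0^1\frac{1-e^{-\lambda s}}s\,ds\Big)=\lambda\log\lambda+\lambda E_1(\lambda).$$
The last step is a classical identity [1, Ch. 5].

The Laguerre polynomials $\mathrm{La}_j(\lambda)=\sum_{x=0}^j\binom jx(-\lambda)^x/x!$ satisfy $|\mathrm{La}_j(\lambda)|\le e^{\lambda/2}$ and $(1-w)\sum_j\mathrm{La}_j(\lambda)w^j=e^{-\lambda w/(1-w)}$ for $0\le w<1$ [1, Ch. 22]. Integration by parts, the substitution $w=s/(1+s)$, and termwise integration give
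$$\lambda e^\lambda E_1(\lambda)=\int_0^\infty\frac{\lambda e^{-\lambda s}}{1+s}\,ds=1-\int_0^1e^{-\lambda w/(1-w)}dw=\sum_{j\ge0}\frac{1-\mathrm{La}_j(\lambda)}{(j+1)(j+2)}.$$
By the definition of $r$, the terms with $j<D$ sum to $-e^\lambda\mathbb Er(N)$. Hence
$$\mathbb Eg(N)-\lambda\log\lambda=e^{-\lambda}\sum_{j\ge D}\frac{1-\mathrm{La}_j(\lambda)}{(j+1)(j+2)},$$
which is at most $2/(D+1)$ in absolute value. □

A larger $D$ thus lowers the bias but allows larger fluctuations, which a search over cut points can exploit. We choose $D=\lceil\ell/4\rceil$. Since $4^D\le4e^{0.35\ell}$, for $n\ge L$ we have
$$\ell^24^D\le C\sqrt{n/L}.\tag{2}$$

Put $\nu=n/2$. Let $\mathcal S$ be a uniformly random subset of $[n]$ whose size is $\mathrm{Poi}(\nu)$ conditioned to be at most $n$. Define the deterministic function $\phi(x)=\nu^{-1}\mathbb Eg(|\mathcal S\cap[x]|)$. With $n_A$ the number of samples in cell $A$, our **estimator** is
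$$\hat H(G)=\phi(n)-\sum_{A\in G}\phi(n_A),\qquad \hat I(G)=\hat H(G_{\mathcal X})+\hat H(G_{\mathcal Y})-\hat H(G).$$
On a given sample $\hat I$ takes finitely many values, so it has a maximizer $G^*\in\Pi_{\mathbf k}$. Both $\hat I$ and $I$ are right-continuous in the cuts, so the suprema below are measurable.

### 3.2 Statistical efficiency

**Theorem 3.2.** *Let $n\ge m^3L$. For every distribution $P$ and every $p\ge1$,*
$$\Big\|\sup_{G\in\Pi_{\mathbf k}}|\hat I(G)-I(G)|\Big\|_p\le C\mathcal E_p,\qquad \mathcal E_p=\frac K{n\ell}+\sqrt{\frac{m^3L}n}+\frac{pm\log L}{\sqrt n}.$$

*Proof.* It suffices to prove the bound for $\hat H-H$.

**Reductions.** By Sklar's theorem, we can realize $Z_j=F_j^{-1}(U_j)$ for a vector $U$ with uniform marginals. Replacing $Z$ by $U$ and each cut $x$ on axis $j$ by $F_j(x)$ preserves all bin indices. We therefore assume that the marginals are uniform on $(0,1]$ and that the cuts lie in $[0,1]$.

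Next, take a Poisson sample with intensity $\nu P$. Its cell counts $N_A$ are independent Poisson variables with means $\lambda_A=\nu P(A)$. Put
$$T(G)=\sum_{A\in G}g(N_A),\qquad \tilde H(G)=\frac{T(G_0)-T(G)}\nu,$$
where $G_0$ is the grid with one cell. The estimate $\hat H(G)$ is the average of this statistic over the subsamples indexed by $\mathcal S$. Since $\Pr(\mathrm{Poi}(\nu)\le n)\ge1/2$, Jensen's inequality gives
$$\mathbb E\sup_G|\hat H(G)-H(G)|^p\le2\,\mathbb E\sup_G|\tilde H(G)-H(G)|^p.$$

Let $G^s$ be $G$ with all cuts rounded up to multiples of $2^{-s}$, and let $J=\lceil\log_2n\rceil$. Then $G^0$ has one cell. The number of possible multisets of cuts on one axis of $G^J$ is at most
$$\binom{2n+L}L\le(3en/L)^L\le e^{4L\ell}.\tag{3}$$
In the Appendix we prove the rounding bound
$$\Big\|\sup_G\big(|T(G)-T(G^J)|+\nu|H(G)-H(G^J)|\big)\Big\|_p\le Cn\mathcal E_p.\tag{4}$$
It thus remains to treat the grids $G^J$. We decompose
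$$T(G)-\sum_A\lambda_A\log\lambda_A=\sum_A\big(\mathbb Eg(N_A)-\lambda_A\log\lambda_A\big)+S(G)+R(G),\tag{5}$$
where
$$S(G)=\sum_A\big(1+\log(1+\lambda_A)\big)(N_A-\lambda_A),\qquad R(G)=T(G)-\mathbb ET(G)-S(G).$$
The error $\nu(\tilde H(G)-H(G))$ equals (5) at $G_0$ minus (5) at $G$. By Lemma 3.1, the first sum on the right of (5) has absolute value at most $8K/\ell$.

**The remainder $R$.** For a cell with mean $\lambda$, put
$$d_\lambda(x)=x\log\frac x{1+\lambda}-x+1+\lambda\ge0.$$
The probability mass function of $\mathrm{Poi}(\lambda)$ is at most $e$ times that of $\mathrm{Poi}(1+\lambda)$. Chernoff's bound for the two tails of the latter gives $\Pr(d_\lambda(N_A)\ge t)\le2e^{1-t}$.

By Lemma 3.1, the contribution of $A$ to $R(G)$ is the centered version of a variable within $1+2^D$ of $d_\lambda(N_A)$. Thus $R(G)$ is a sum of at most $K$ independent centered variables with subexponential norm at most $C2^D$. It follows that $\log\mathbb Ee^{\theta R(G)}\le CK4^D\theta^2$ for $|\theta|\le c2^{-D}$. With $u=mL\ell+p$, the bounds (1), (3), and (2) yield
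$$\big\|\max_G|R(G^J)|\big\|_p\le C2^D(\sqrt{Ku}+u)\le C(K/\ell+\ell4^Du)\le Cn\mathcal E_p.$$
This also covers $R(G_0)$.

**The linear term $S$.** We use chaining. For $s=1,\dots,J$, we pass from $G^{s-1}$ to $G^s$ by changing one axis at a time. Consider one such step, from $G'$ to $G''$, on axis $j$.

Let $E$ be the union of the strips $\{x<z_j\le x+2^{-s}\}$ over the cuts $x$ of $G''$ on this axis that are odd multiples of $2^{-s}$. Then
$$P(E)\le a_s:=\min\{1,L2^{-s}\}.$$
Each of these strips begins a bin of $G''$ and ends a bin of $G'$. Hence splitting every cell $A$ into $A\cap E$ and $A\setminus E$ produces the same partition $G^\vee$ from either grid.

For a cell $A'$ of $G^\vee$ inside $A\in G'$, put $v_{A'}=\log\frac{1+\lambda_A}{1+\lambda_{A'}}\ge0$. Then
$$S(G')-S(G^\vee)=\sum_{A'}v_{A'}(N_{A'}-\lambda_{A'}),\qquad \lambda_{A'}e^{v_{A'}/2}\le\sqrt{\lambda_A\lambda_{A'}}.$$
For $|\theta|\le1/2$ and $v\ge0$, comparing power series gives $e^{\theta v}-1-\theta v\le4\theta^2(e^{v/2}-1)$. Therefore
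$$\log\mathbb Ee^{\theta(S(G')-S(G^\vee))}\le4\theta^2\Big(\sum_A\sqrt{\lambda_A\lambda_{A\cap E}}+\sum_A\sqrt{\lambda_A\lambda_{A\setminus E}}-\nu\Big)\le4\theta^2\nu\sqrt{a_s},$$
where the last step is Cauchy–Schwarz. The same bound holds with $G''$ in place of $G'$.

For given $s$ and $j$, these partitions are determined by the sets of distinct cuts of $G^s$ in $(0,1)$. There are at most $e^{m\kappa_s}$ possibilities, where $\kappa_s=2^s$ if $2^s\le L$ and $\kappa_s=L\log(e2^s/L)$ otherwise. Summing separately over these two ranges gives
$$\sum_{s\le J}a_s^{1/4}\sqrt{\kappa_s}\le C\sqrt L,\qquad \sum_{s\le J}a_s^{1/4}\le C\log L,\qquad \sum_{s\le J}\kappa_s\le CL\ell^2.$$
Applying (1) to every step, we obtain
$$\begin{aligned}\big\|\max_G|S(G^J)-S(G_0)|\big\|_p&\le Cm\sum_{s=1}^J\Big(a_s^{1/4}\sqrt{n(m\kappa_s+p)}+m\kappa_s+p\Big)\\&\le C\big(\sqrt{m^3nL}+m\sqrt{np}\log L+m^2L\ell^2+mpJ\big).\end{aligned}$$
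Since $m\le(n/L)^{1/3}$, we have $m^2L\ell^2\le C\sqrt{m^3nL}$. Also $J\le C\sqrt n$. The right side is thus at most $Cn\mathcal E_p$, which completes the proof. □

The regret of $G^*$ is at most twice the uniform error. As $\log L\le\sqrt L$, taking $p=1$ shows that
$$\max\{\mathrm{Est},\mathrm{Sel}\}\le C\Big(\frac K{n\ell}+\sqrt{\frac{m^3L}n}\Big)\qquad\text{for }n\ge m^3L.\tag{6}$$

## 4 LIMITS OF DATA-DEPENDENT DISCRETIZATION

We now show that (6) is optimal in every fixed dimension. The idea is that placing $L-1$ cuts can require about $L/2$ unrelated decisions. Each concerns about $K/L$ cells and must be made from about $n/L$ samples. This is why $\log(n/L)$ replaces $\log n$.

### 4.1 Reduction to single decisions

By symmetry, assume that $k_1=L$, $Z_1\in\mathcal X$, and $Z_m\in\mathcal Y$. Put
$$M=\lfloor k_m/2\rfloor\prod_{1<j<m}k_j\ \ge\ \frac K{3L}.$$
Fix $\varepsilon=1/100$. For $x,y\ge0$, define
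$$\chi(x,y)=(x+y)\Big[h\Big(\frac{\varepsilon x}{x+y}\Big)-h\Big(\frac{\varepsilon y}{x+y}\Big)\Big],\qquad\chi(0,0)=0.$$
This function is antisymmetric and homogeneous of degree one. For a measure $Q$ on $[M]\times\{0,1\}$, let $\chi(Q)=\sum_i\chi(Q(i,0),Q(i,1))$.

We call a prior on probability distributions $Q$ **admissible** if always $Q(1,0)+Q(1,1)\ge1/2$. Its **decision risk** is
$$\mathcal R_t=\inf_{\hat s}\mathbb E\big[|\chi(Q)|-\hat s\,\chi(Q)\big],$$
where $\hat s\in\{-1,1\}$ ranges over randomized rules based on $t$ independent draws from $Q$.

**Lemma 4.1.** *For $t=\lceil8n/L\rceil$ and every admissible prior, $\mathrm{Sel}\ge\mathcal R_t/12$ and $\mathrm{Est}\ge\mathcal R_t/24$.*

*Proof.* **The distributions.** Let $Z_j\in[k_j]$ for $1<j<m$, and let $Z_m\in[2\lfloor k_m/2\rfloor]$. We identify $(Z_2,\dots,Z_m)$ with $(W,\sigma)\in[M]\times\{0,1\}$, where $\sigma$ is the parity of $Z_m$ and $W$ encodes $(Z_2,\dots,Z_{m-1},\lceil Z_m/2\rceil)$. In particular, $\mathcal X'=\mathcal X\setminus\{Z_1\}$ is a function of $W$.

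Put $B=\lfloor L/2\rfloor$. The variable $Z_1$ has *heavy* points $1,\dots,L$, each of mass $(1-\varepsilon)u$, and *light* points $2i-\frac12$ for $i\in[B]$, each of mass $\varepsilon u$. Normalization gives $1/L\le u\le2/L$. *Block* $i$ is the set $\{2i-1,2i-\frac12,2i\}$.

Draw $Q_1,\dots,Q_B$ independently from the prior. At the light point of block $i$, let $(W,\sigma)\sim Q_i$. At its heavy points, let $W$ have the same marginal as under $Q_i$, with $\sigma=0$ at the left point and $\sigma=1$ at the right point. If $L$ is odd, let $(W,\sigma)=(1,0)$ at the last heavy point.

**The loss of a grid.** For a grid $G$, write $\beta=b_1(Z)$. Data processing and the chain rule give
$$I(\mathcal X;\mathcal Y)-I(G)\ \ge\ I(Z_1;W\mid\beta,\mathcal X')+I(Z_1;\sigma\mid\beta,W)\ \ge\ I(Z_1;\sigma\mid\beta,W).\tag{7}$$
We call the last quantity the *loss* of $G$. It is a sum of nonnegative contributions from the bins of the first axis.

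View these bins as subsets of the support of $Z_1$, and call a block *regular* if it is the union of exactly two nonempty bins. Its light point is then joined either to the left ($s_i=1$) or to the right ($s_i=-1$). The block contributes at most $uh(\varepsilon)$ to the loss, because $Z_1$ has entropy $h(\varepsilon)$ within the merged bin.

Given $W=w$, put $x=Q_i(w,0)$ and $y=Q_i(w,1)$. In the merged bin, $\sigma$ has conditional entropy $h(\varepsilon y/(x+y))$ if $s_i=1$ and $h(\varepsilon x/(x+y))$ if $s_i=-1$. Since $H(\sigma\mid Z_1,W)$ does not depend on the grid, choosing $s_i=-1$ instead of $s_i=1$ changes the loss by $u\chi(Q_i)$.

For $s\in\{-1,1\}^B$, let $G_s\in\Pi_{\mathbf k}$ make every block regular with choices $s$, and separate all values on the other axes. For $G_s$, both inequalities in (7) are equalities, since $W$ is independent of $Z_1$ within a block.

**Other grids do not help.** Given $G$, let $a$ be the number of pairs of consecutive heavy points that share a bin. Exactly $L-a$ bins contain a heavy point, so at most $a$ light points are alone in their bins. In an irregular block, either the light point is alone or a heavy point belongs to one of the $a$ pairs. Hence at most $3a$ blocks are irregular.

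Choose at least $a/2$ disjoint pairs among the $a$ pairs. Their bins meet no regular block. By the chain rule, subdividing a bin into arbitrary subsets cannot increase its contribution, so we may bound the loss by treating each chosen pair as a bin. The two points of a pair have opposite, deterministic values of $\sigma$. By admissibility, each carries mass at least $(1-\varepsilon)u/2$ on the event $W=1$. Since $(x+y)h(x/(x+y))$ is increasing in both arguments, the pairs contribute at least
$$\tfrac a2(1-\varepsilon)u\log2\ \ge\ 3a\,u\,h(\varepsilon).$$

Define $s(G)$ by keeping the choice of $G$ on regular blocks and taking $s_i=1$ elsewhere. We have shown that $I(G)\le I(G_{s(G)})$. Thus some $G_s$ is optimal, and
$$\sup_{G'}I(G')-I(G)\ge\frac u2\sum_{i=1}^B\big(|\chi(Q_i)|-s_i(G)\chi(Q_i)\big).\tag{8}$$

**Averaging.** Fix a selection rule and a block $i$. Condition on all sampled values of $Z_1$ and on all samples outside the block. These are independent of $Q_i$. The block has mass at most $4/L$, so with probability at least $1/2$ it contains at most $t$ samples. Those samples can be simulated from $t$ draws from $Q_i$ by overwriting $\sigma$ at the heavy points.

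Each summand in (8) is nonnegative, and therefore has expectation at least $\mathcal R_t/2$. Since $uB\ge1/3$, we get $\mathrm{Sel}\ge\mathcal R_t/12$. Finally, maximizing any estimator over the grids $G_s$ gives a selection rule whose regret on these distributions is at most twice the uniform error. This proves the bound for $\mathrm{Est}$. □

### 4.2 The lower bound

To make the decisions hard, we use moment matching, as in the lower bounds for a fixed alphabet [6, 16].

**Lemma 4.2.** *Let $y_0=400$. For every integer $d\ge1$, there are distributions $\mu_1,\mu_{-1}$ on $[0,d^2]$ whose first $d$ moments agree, whose mean is at most $C$, and which satisfy*
$$\int\chi(x,y_0)\,d\mu_1(x)-\int\chi(x,y_0)\,d\mu_{-1}(x)\ge c.$$

An explicit construction is given in the Appendix.

**Theorem 4.3.** *For all $n\ge1$, all budgets, and all divisions of the coordinates into $\mathcal X$ and $\mathcal Y$,*
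$$\min\{\mathrm{Est},\mathrm{Sel}\}\ge c\min\Big\{1,\ \frac K{n\ell}+\sqrt{\frac Ln}\Big\}.$$

*Proof.* We apply Lemma 4.1 to two priors. In both, $\omega$ is a uniformly random sign.

**First prior.** Let $Q(1,0)=\frac12+\omega\delta$ and $Q(1,1)=\frac12-\omega\delta$, where $\delta=1/(8\sqrt t)$. Since $h'\ge1$ on $(0,\varepsilon]$, we have $\omega\chi(Q)\ge2\varepsilon\delta$. The Kullback–Leibler divergence between the two laws of $t$ draws is at most $16t\delta^2=1/4$. By Pinsker's inequality, every rule misses $\omega$ with probability at least $1/4$. Hence
$$\mathcal R_t\ge c/\sqrt t.\tag{9}$$

**Second prior.** Suppose that $M\ge M_0$, a sufficiently large absolute constant. Set
$$d=\lceil\log_2(4M)\rceil,\qquad\gamma=\min\Big\{\frac1M,\frac1{220\,td}\Big\}.$$
For $1\le i\le\lfloor(M-1)/2\rfloor$, draw $\xi_i\sim\mu_\omega$ and $\xi_i'\sim\mu_{-\omega}$, independently given $\omega$. Define a measure $q$ by
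$$q(1,\cdot)=(\tfrac12,\tfrac12),\qquad q(2i,\cdot)=\gamma(\xi_i,y_0),\qquad q(2i+1,\cdot)=\gamma(y_0,\xi_i'),$$
and zero elsewhere. Its total mass satisfies $|q|\ge1$ and $\mathbb E|q|\le C$. Let $Q$ be the equal mixture of $q/|q|$ and the uniform distribution on $\{1\}\times\{0,1\}$. This prior is admissible, and
$$\chi(Q)=\frac\gamma{2|q|}\sum_i\big(\chi(\xi_i,y_0)-\chi(\xi_i',y_0)\big).$$
Given $\omega$, the sum multiplied by $\omega$ has mean at least $cM$ and variance at most $CMd^4$. For $M_0$ large, the inequalities of Chebyshev and Markov therefore give
$$\Pr\big(\omega\chi(Q)\ge c\gamma M\big)\ge0.9.\tag{10}$$

To see that $\omega$ is hard to recover, consider a Poisson sample with intensity $20tq$. Given $\omega$, its counts are independent, and at most $M$ of them have a law that depends on $\omega$. Each such law is a Poisson mixture with mixing variable in $[0,\Lambda]$, where $\Lambda=20t\gamma d^2\le d/11$. The first $d$ moments of the mixing variable do not depend on $\omega$. Expanding $e^{-\lambda}\lambda^x/x!$ in powers of $\lambda$ and summing over $x$ bounds the total variation distance for one count by
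$$\frac12\sum_{j>d}\frac{(2\Lambda)^j}{j!}\le\frac12\sum_{j>d}\Big(\frac{2e\Lambda}j\Big)^j\le2^{-d-1}.$$
The distance for the whole sample is thus at most $1/8$, and every test errs with probability at least $7/16$.

Since $|q|\ge1$, the Poisson sample has at least $t$ points with probability at least $0.9$. In that case it can simulate $t$ draws from $Q$. Hence every rule based on $t$ draws misses $\omega$ with probability at least $7/16-0.1>0.3$. Together with (10), this gives
$$\mathcal R_t\ge c\gamma M\ge c\min\Big\{1,\frac M{t\log M}\Big\}.\tag{11}$$

**Combining the bounds.** Put $\rho=n/L$. If $\rho\le1$, then (9) is a positive constant. Otherwise $t\le9\rho$, and (9) gives the term $\sqrt{L/n}$. For the other term, note that $K/(n\ell)\le3M/(\rho\ell)$, and distinguish three cases.

- If $M<M_0$, this term is at most $C/\sqrt\rho$, so (9) suffices.
- If $M_0\le M\le(e+\rho)^2$, then $\log M\le2\ell$, so (11) suffices.
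- In the remaining case, $M/(t\log M)\ge\sqrt M/(9\log M)\ge c$, so (11) is a positive constant. □

The lower bound **persists for Riemann integrable densities**. To see this, add independent uniform noise on $[0,1/4]$ to any chosen coordinates, and call the noise vector $V$. For the noisy data and any grid $G$,
$$I(b_{\mathcal X};b_{\mathcal Y})\le I(b_{\mathcal X},V_{\mathcal X};b_{\mathcal Y},V_{\mathcal Y})=I(b_{\mathcal X};b_{\mathcal Y}\mid V).$$
The right side is the average information of the shifted grid $G-V$ on the original data. The grids $G_s$ keep their values if their cuts are placed in the gaps of the support, so one of them remains optimal. A rule for the noisy data therefore yields a randomized rule for the original data with no larger regret.

## 5 CONSISTENT FDD FROM MIXED DATA

We can now state the main result. In its first part, the dimension and the budget may both vary with $n$.

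For its second part, call a sequence of grids $G_n$ **converging** if, for every axis $j$ and every $x\in\mathbb R$,
$$\min_{x'}|F_j(x')-F_j(x)|\to0,$$
where $x'$ ranges over $\pm\infty$ and the cuts of $G_n$ on that axis. This includes the shrinking-bin strategies of [9], with finite discrete variables left intact. By the Glivenko–Cantelli theorem, it also almost surely includes cuts at the empirical $i/k_j$-quantiles with $k_j\to\infty$, even in the presence of ties.

**Theorem 5.1.**

**(a)** *For any sequence of dimensions and budgets,*
$$\mathrm{Est}\to0\iff\mathrm{Sel}\to0\iff K=o\big(n\log(e+n/L)\big).\tag{12}$$

**(b)** *Fix any distribution $P$ on $\mathbb R^m$, and let the budgets satisfy (12). Then the following hold almost surely, with $I(\mathcal X;\mathcal Y)=\infty$ allowed.*

1. *$\hat I(G_n)\to I(\mathcal X;\mathcal Y)$ for every converging sequence $G_n\in\Pi_{\mathbf k}$, however it depends on the data.*
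2. *Suppose that, for each $j$, either $k_j\to\infty$ or $k_j$ is eventually at least the number of values of $Z_j$. Then both $\max_G\hat I(G)$ and $I(G^*)$ converge to $I(\mathcal X;\mathcal Y)$.*

*Proof.* For (a), the condition on $K$ is necessary by Theorem 4.3. Conversely, suppose that it holds, and put $\rho=n/L$. Then
$$2^{m-1}\le K/L=o(\rho\log(e+\rho)).$$
This forces $\rho\to\infty$ and $m=O(\log\rho)$. Hence $m^3L/n\to0$, and (6) applies.

For (b), take $p=2\log n$ in Theorem 3.2. Then $\mathcal E_p\to0$. By Markov's inequality, the uniform error exceeds $eC\mathcal E_p$ with probability at most $n^{-2}$. The Borel–Cantelli lemma gives
$$\sup_{G\in\Pi_{\mathbf k}}|\hat I(G)-I(G)|\to0\quad\text{almost surely}.\tag{13}$$

Let $G_n$ be converging, and fix any grid $G$. Move each cut of $G$ to a minimizer $x'$ from the definition of convergence. This gives a coarsening $G_n'$ of $G_n$ whose bin indices agree with those of $G$ on a set of probability tending to one. Mutual information is continuous on a fixed finite alphabet, so $I(G_n)\ge I(G_n')\to I(G)$. By Dobrushin's theorem, $I(G_n)\to I(\mathcal X;\mathcal Y)$, and (13) gives the first claim.

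Under the hypothesis of the second claim, every fixed grid eventually agrees, up to null sets, with a member of $\Pi_{\mathbf k}$. Hence $\sup_{G\in\Pi_{\mathbf k}}I(G)\to I(\mathcal X;\mathcal Y)$, and (13) again applies. □

Condition (12) is a joint criterion of the kind asked for in [9, Sec. 8]. The table shows three cases, each with a target that has a fixed number of classes.

| Attributes | Necessary and sufficient budget |
|---|---|
| One attribute with $l$ bins | $l=o(n)$ |
| Finest attribute with about $n/\log n$ bins | $K=o(n\log\log n)$ |
| A fixed number $a\ge2$ of attributes with $l$ bins each | $l^a=o(n\log n)$ |

Thus optimizing the cuts costs the entire logarithmic factor for one attribute, and nothing in order for two or more equally refined attributes.

The guarantee extends to the search over attribute sets.

**Corollary 5.2.** *Let $n\ge m^3L$ and $\delta\in(0,1)$. Maximize $\hat I$ jointly over all choices of the attributes $\mathcal X$ from a candidate set $\mathcal I$ and all grids in $\Pi_{\mathbf k}$. With probability at least $1-\delta$, the true information of the result is within $C\mathcal E_p$ of the optimum, where $p=\log(e|\mathcal I|^m/\delta)$.*

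*Proof.* For each of the at most $|\mathcal I|^m$ choices, the uniform error exceeds $eC\mathcal E_p$ with probability at most $e^{-p}$. A union bound completes the proof. □

## 6 RELATED WORK

The closest result is the theorem of Mandros et al. [9]. It is stated for a general discrete entropy estimator, whereas we use a specific one and also quantize variables with infinitely many discrete values. In return, we allow arbitrary distributions and optimized cuts, and we obtain optimal rates and budgets. Marx et al. [10] later treated discrete-continuous mixtures with adaptive histograms. Their consistency theorem takes an iterated limit, first in the sample size and then in the bin volume. Gao et al. [3] handle mixtures by nearest neighbors, which produces no discretization.

For data-dependent partitions, Lugosi and Nobel [8] prove $L^1$ consistency of histograms with $o(n)$ cells. Silva and Narayanan [13] prove strong consistency of histogram estimates of mutual information for distributions with densities. Both allow partitions other than grids. For two variables, Lazarsfeld and Johnson [7] bound the plug-in error uniformly over grids with $O(n^\alpha)$ cells, where $\alpha<1/2$. These results do not reach the regime with more cells than samples.

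For a fixed alphabet of size $K$, the sample complexity $K/\log K$ is due to Valiant and Valiant [15], whose lower bound also uses Laguerre polynomials. The optimal error $K/(n\log K)+(\log K)/\sqrt n$ is due to Wu and Yang [16] and Jiao et al. [6]. We borrow their ideas of polynomial bias correction and moment matching. Chaining [2] and Assouad's reduction to independent decisions [14] are also standard.

Hao and Orlitsky [5] give an entropy estimator with optimal bias whose deviations exceed $x$ with probability at most of order $\exp(-\Omega(x^2n^{1-\eta}))$, for any fixed $\eta>0$. A union bound extends this to $e^{O(L\log n)}$ fixed grids when $L/n$ is polynomially small. That route loses a power of $n$ in the term $\sqrt{L/n}$. It gives nothing for $L=n^{1-o(1)}$, which is where the budget changes. To our knowledge, neither the rate proved here nor the threshold (12) has appeared before.

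## 7 DISCUSSION

The upper and lower rates differ by a factor $m^{3/2}$ in their second term. This is a constant in fixed dimension, and it does not affect the threshold in growing dimension.

The necessity of (12) is a worst-case statement, like the sample complexity condition in [9]. It concerns estimating or optimizing the information of the grids in the budget. For one fixed distribution, a procedure can still converge to $I(\mathcal X;\mathcal Y)$ by using only part of a larger budget.

With the other axes fixed, $\hat I$ is a constant plus a sum over the bins of one axis. Dynamic programming as in [9, 12] can therefore optimize that axis exactly. We do not give an efficient algorithm for optimizing all axes jointly, but Theorem 3.2 bounds the estimation error of whichever grid a heuristic returns. We have not optimized the constants or evaluated the estimator empirically.

## 8 CONCLUSION

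We determined how finely mixed-type data can be discretized when the same sample is used to choose and to score the grid. The optimal budget is $K=o(n\log(e+n/L))$, both for estimation and for selection. Within it, an explicit estimator is strongly consistent for every distribution. The exact dependence of the rate on the dimension remains open.

## APPENDIX

### Rounding the cuts (Equation (4))

Let $\Delta$ be any variable with values in $\{0,1,\dots\}$. Comparing its law with the distribution proportional to $(1+i)^{-2\ell}$ gives
$$H(\Delta)\le2\ell\,\mathbb E\log(1+\Delta)+\log\zeta(2\ell)\le2\ell\,\mathbb E\log(1+\Delta)+3L/n.\tag{14}$$
Here we used $\zeta(s)-1\le3\cdot2^{-s}$ for $s\ge2$, and $4^{-\ell}\le L/n$.

Let $b^J$ be the bin index of $G^J$, and put $\Delta_j=b_j-b_j^J$. Then $0\le\Delta_j\le w_j$, where $w_j(z)$ counts, with multiplicity, the cuts $x$ of $G^J$ on axis $j$ with $x-2^{-J}<z_j\le x$. The marginals are uniform, so $\int w_j\,dP\le L/n$. Given $(\Delta_1,\dots,\Delta_m)$, the indices $b$ and $b^J$ determine each other. Thus (14) yields
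$$|H(G)-H(G^J)|\le\sum_jH(\Delta_j)\le5m\ell L/n\le C\mathcal E_p.$$

For the Poisson sample, let $N$ be its size and define
$$V_j=\max_{w_j}\sum_{z\text{ in the sample}}\log(1+w_j(z)).$$
For a fixed $w_j$, the exponential of the sum has expectation $\exp(\nu\int w_j\,dP)\le e^L$. By (3), we obtain $\mathbb Ee^{V_j}\le e^{5L\ell}$, and hence $\|V_j\|_p\le C(L\ell+p)$.

We treat the two parts of $g$ separately. For integers $1\le x\le y$,
$$0\le\psi(y)-\psi(x)=\sum_{i=x}^{y-1}\frac1i\le2\log\frac yx.$$
Consequently, refining a partition decreases $\sum_AN_A\psi(N_A)$ by an amount between zero and $2N$ times the empirical conditional entropy of the finer partition given the coarser one. Apply this to the common refinement of $G$ and $G^J$, starting from each of them. In both cases the conditional entropy is at most the sum of the empirical entropies of the $\Delta_j$. By (14) for the empirical distribution, the values of $\sum_AN_A\psi(N_A)$ on $G$ and $G^J$ differ by at most $\sum_j(4\ell V_j+6NL/n)$.

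Next, at most $\sum_jV_j/\log2$ sample points have $b\ne b^J$. Changing the index of one point changes $\sum_Ar(N_A)$ by at most $4\cdot2^D$. Using $\|N\|_p\le C(n+p)$ and (2), we conclude that
$$\Big\|\sup_G|T(G)-T(G^J)|\Big\|_p\le Cm(\ell+2^D)(L\ell+p)\le Cm(\sqrt{nL}+p\sqrt n)\le Cn\mathcal E_p.\qquad□$$

### Matching the moments (Lemma 4.2)

Let $\Omega=\{0,\frac14,\frac12\}\cup\{i^2:i\in[d]\}$. Define weights $\alpha_x$ by the partial fraction expansion
$$\kappa(v):=\frac1v\prod_{x\in\Omega\setminus\{0\}}\frac x{x+v}=\sum_{x\in\Omega}\frac{\alpha_x}{x+v}.$$
Since $\kappa(v)=O(v^{-d-3})$ as $v\to\infty$, expanding in powers of $1/v$ shows that
$$\sum_x\alpha_xx^j=0\qquad\text{for }0\le j\le d+1.\tag{15}$$

We have $\alpha_0=1$ and $\alpha_x=-\prod_{x'\in\Omega\setminus\{0,x\}}(1-x/x')^{-1}$ for $x\ne0$. The weights at $\frac14$ and $\frac12$ are bounded, because $\prod_i(1-x/i^2)\ge1-\pi^2/12$ for $0\le x\le\frac12$. The other weights satisfy
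$$|\alpha_{i^2}|=\frac1{(4i^2-1)(2i^2-1)}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac1{i^4}.$$
Hence $\sum_x|\alpha_x|(1+x)\le C$.

Put $f(x)=x\log x$ and $\Gamma(y)=\sum_x\alpha_xf(x+y)$ for $y\ge0$. Then $\Gamma''=\kappa$ on $(0,\infty)$, and (15) implies that $\Gamma$ and $\Gamma'$ vanish at infinity. Therefore
$$\Gamma(y)=\int_y^\infty(v-y)\kappa(v)\,dv\ge0.$$
The reciprocals of the nonzero points of $\Omega$ sum to less than $8$, so $v\kappa(v)\ge e^{-8v}$. Keeping only the factors for $\frac14$ and $\frac12$ gives $v\kappa(v)\le1/(8v^2)$. It follows that $\Gamma(0)\ge1/8$ and $\Gamma(y)\le1/(8y)$.

Expanding the binary entropies gives
$$\chi(x,y)=-f(\varepsilon x)-f((1-\varepsilon)x+y)+f(\varepsilon y)+f(x+(1-\varepsilon)y).$$
By (15), terms that are affine in $x$ vanish when summed against $\alpha$. Thus
$$\sum_x\alpha_x\chi(x,y_0)=-\varepsilon\Gamma(0)-(1-\varepsilon)\Gamma\Big(\frac{y_0}{1-\varepsilon}\Big)+\Gamma((1-\varepsilon)y_0)\le-\frac\varepsilon8+\frac1{8\cdot396}\le-\frac\varepsilon{16}.$$

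The positive and negative parts of $\alpha$ have the same total mass, which lies in $[1,C]$. Let $\mu_1$ be the normalized negative part and $\mu_{-1}$ the normalized positive part. Their moments agree by (15), their mean is at most $C$, and the last display gives the required separation. □
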